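\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{conj}[theorem]{Conjecture}

\newcommand{\sP}{\mathsf{P}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Roll}{\mathrm{Roll}}
\newcommand{\eps}{\varepsilon}
\newcommand{\gi}{\gamma_{\infty}}

\begin{document}

\title{On the scalability of rollback synchronization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the general rollback (Time Warp) model of Manita and Simonot, with cascading cancellation of messages, on a strongly connected network of $N$ processors. If the degrees are bounded and the nonzero intensities are bounded above and below, the speed $v$ satisfies $c\gamma/\log(C/\gamma)\le v\le C\gamma$. Here $\gamma$ is the decay rate of the contact process with the same intensities, and the constants depend neither on $N$ nor on the topology. Both bounds are attained up to constant factors. For identical processors on undirected vertex-transitive graphs with an infinite local limit, it follows that the speed stays away from zero exactly below the critical point of the contact process. We also find the threshold for the complete graph. The main tools are two explicit Lyapunov functions.
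\end{abstract}

\section{Introduction}

This paper asks how fast a large network of processors can run an optimistic parallel simulation. In Jefferson's Time Warp algorithm~\cite{Jef} each processor has its own clock and never waits for the others. A processor which receives a message stamped with an earlier time is \emph{rolled back} to that time. It must then cancel the messages it sent during the work just undone. This may roll back further processors, and so on. The basic measure of performance is the long-time speed of the clocks. We call a family of networks \emph{scalable} if this speed stays bounded away from zero as the number of processors grows.

The earlier work closest to ours falls into three groups. The first deals with a fixed number of processors. Mitra and Mitrani~\cite{MitMit} analysed two processors. Manita and Simonot~\cite{MS} formulated a model with arbitrary topology and intensities, studied chains of two and three processors by means of Lyapunov functions, and conjectured the speeds for longer chains. The second group deals with large systems. It contains approximate analyses~\cite{GAF} and mean-field limits~\cite{GMP,MSh} for identical processors. It also contains the paper of Lubachevsky, Shwartz and Weiss~\cite{LSW}, who gave sufficient conditions for the efficiency of a filtered algorithm. They warned of a possible phase transition, beyond which rollback works well in a small system and fails in a large one.

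The third group comes from statistical physics. Ziganurova, Novotny and Shchur~\cite{ZNS} observed such a transition numerically in a simplified model and related it to directed percolation. For growth models whose lowest layer is a contact process, Alon, Evans, Hinrichsen and Mukamel~\cite{AEHM} argued heuristically that the speed is proportional to the inverse lifetime of this layer. We know of no model with cancellation of messages in which the transition has been located rigorously.

We locate it for the general model of~\cite{MS}. Consider the contact process in which processor $k$ recovers at its working rate and infects $l$ at the rate at which it sends messages to $l$. Let $\gamma$ be the exponential decay rate of its survival probability. Our main result (Theorem~\ref{t:main}) concerns strongly connected networks with bounded degrees and with nonzero intensities bounded above and below. It states that the speed $v$ satisfies
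\[
\frac{c\,\gamma}{\log (C/\gamma)}\;\le\; v\;\le\; C\gamma ,
\]
with constants depending on these bounds only. The processors may all be different. Neither inequality can be improved by more than a constant factor (Theorem~\ref{t:sharp}).

For identical processors on tori, or on other undirected vertex-transitive graphs with an infinite local limit, the scalability threshold is therefore the critical point of the contact process. Moreover, the speed vanishes there at the same rate, on the logarithmic scale, as the inverse correlation time (Theorem~\ref{t:trans}). Thus the analogue of the heuristic of~\cite{AEHM} is right about exponents, although on tree-like networks it can be wrong by a logarithm. The complete graph has unbounded degrees and needs its own argument. With identical processors it is scalable if and only if each processor sends messages less often than it advances its clock (Theorem~\ref{t:complete}).

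There are two difficulties. The dynamics depends on the history of messages, and the natural coupling does not preserve order: an extra early message can trigger a cancellation sooner and so leave a third processor further ahead. Also, only the lowest level of local times is a contact process, while in a large network very many levels are occupied at once. We treat all levels together by two Lyapunov functions built from the principal eigenfunction of the contact process. Eigenfunctions were used to build test functions for the contact process itself by Swart~\cite{Sw}. Our theorem is also a relative of two results in first-passage percolation: Kesten's criterion for a positive time constant~\cite{Kes}, and the comparison of this constant with the inverse correlation length in the plane by Chayes, Chayes and Durrett~\cite{CCD} (see~\cite{Cha} for higher dimensions).

Section~\ref{s:model} describes the model and Section~\ref{s:contact} the contact process. Section~\ref{s:bounded} contains the main theorem and the proof of its lower bound. The upper bound is harder and occupies Section~\ref{s:lyap}. Transitive networks are treated in Section~\ref{s:trans} and the complete graph in Section~\ref{s:complete}. Section~\ref{s:concl} lists what remains open. Three known results which we use are stated in the Appendix.

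\section{Description of the model}\label{s:model}

\subsection{General model}

Let $V=\{1,\dots,N\}$, $N\ge2$. A \emph{network} is given by intensities $\lambda_k>0$ and $\beta_{kl}\ge0$, with $\beta_{kk}=0$. We write $k\to l$ if $\beta_{kl}>0$. We always assume that this directed graph is \emph{strongly connected}, and $d(k,l)$ denotes the length of a shortest directed route from $k$ to $l$. Let $\Pi^k$ and $\Pi^{kl}$ be independent Poisson flows with intensities $\lambda_k$ and $\beta_{kl}$. Their points are called \emph{ticks} of $k$ and \emph{messages} from $k$ to $l$.

Processor $k$ keeps a local time $x_k\in\{0,1,\dots\}$ and a list of records $(q,s)$, which give the addressees and the stamps of its uncancelled messages. Initially all local times are $0$ and all lists are empty. The rules are as follows.

1) At a tick of $k$ the local time $x_k$ increases by $1$.

2) At a message from $k$ to $l$ the record $(l,x_k)$ is added to the list of $k$, and $\Roll(l,x_k)$ is executed instantly.

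The procedure $\Roll(l,m)$ does nothing if $x_l\le m$. Otherwise it sets $x_l=m$, removes (\emph{cancels}) every record $(q,s)$ with $s>m$ from the list of $l$, and calls $\Roll(q,s)$ for each of them. Pending calls are executed in the order of their stamps. The cascade ends because each record is removed at most once.

The records cancelled by $l$ are its remaining messages sent since it last stepped from $m$ to $m+1$. So this is the model of~\cite[Section~2.1]{MS}.\footnote{The transition probabilities written for chains in~\cite[Section~3]{MS} resample the history at each rollback and allow equal stamps along a cascade. We do not consider that variant.} Local times and lists together form a Markov chain with bounded jump rates. We denote its generator by $L$.

Stamps increase strictly along a cascade. Hence a message from $k$ to $l$ changes $x$ into a vector $x'$ such that
\begin{equation}\label{eq:R}
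x'\le x,\qquad x'_l\le x_k,\qquad x'_q\ge\min\bigl(x_q,\;x_k+d(l,q)\bigr)\quad\text{for all }q .
\end{equation}
In particular $M=\min_k x_k$ never decreases. We put
\[
A_m=\{k:\,x_k\le m\},\qquad T_m=\inf\{t:\,M(t)>m\},\qquad T_{-1}=0 .
\]

\subsection{Speed of a network}

\begin{lemma}\label{l:speed}
There is a constant $v$ such that $x_j(t)/t\to v$ almost surely for every $j$, and $\sE M(t)/t\to v$.
\end{lemma}

\begin{proof}
Suppose that at an integer time all local times equal $m$. All stored stamps are then at most $m$, and all later calls have stamps at least $m$. So the stored records will never be cancelled, and the process regenerates.

Fix a closed walk which visits every processor. With a fixed positive probability, a unit time interval contains no ticks and its messages go exactly twice around this walk. By~\eqref{eq:R} all local times are then equal at the end of the interval, whatever the state at its beginning. Thus regeneration cycles have geometric tails. Within a cycle $x_j$ stays at or above its initial value, and exceeds it by at most the number of ticks of $j$. The renewal-reward theorem gives the first statement. The second follows because $M(t)$ is at most the number of ticks of processor~$1$.
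\end{proof}

Let $K\ge1$. We call a network \emph{$K$-bounded} if for all $k$
\[
K^{-1}\le\lambda_k\le K,\qquad \sum_l\beta_{kl}\le K,\qquad\sum_l\beta_{lk}\le K,\qquad \beta_{kl}\ge K^{-1}\ \text{ whenever }k\to l .
\]
All in-degrees and out-degrees are then at most $K^2$.

\section{Definition of the associated contact process}\label{s:contact}

A \emph{path} is a function $\pi:[s,t]\to V$ which may jump from $k$ to $l$ only at a message from $k$ to $l$. Its \emph{cost} is the number of times $u\in(s,t]$ at which $\pi(u)$ ticks. By~\eqref{eq:R},
\begin{equation}\label{eq:path}
x_{\pi(t)}(t)\le x_{\pi(s)}(s)+\mathrm{cost}(\pi).
\end{equation}
Let $\xi^A_t$ be the set of endpoints of zero-cost paths on $[0,t]$ which start in $A$. This is the \emph{contact process}~\cite{Lig}: an infected $k$ recovers at rate $\lambda_k$ and infects $l$ at rate $\beta_{kl}$. Note that $\xi^{A\cup S}_t=\xi^A_t\cup\xi^S_t$.

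\paragraph*{Decay rate.}
Let $\tau$ be the extinction time of $\xi^V$. The contact process is irreducible on nonempty sets. By the Perron--Frobenius theorem the limits
\[
\gamma=-\lim_{t\to\infty}t^{-1}\log\sP(\tau>t)>0,\qquad
h(A)=\lim_{t\to\infty}e^{\gamma t}\,\sP(\xi^A_t\ne\varnothing)
\]
exist, $h(A)>0$ for $A\neq\varnothing$, and $\sE h(\xi^A_t)=e^{-\gamma t}h(A)$.

By~\eqref{eq:R}, after time $T_{m-1}$ the set $A_m$ evolves as a contact process. So $T_m-T_{m-1}$ is stochastically smaller than $\tau$, and $T_m/m$ is bounded in $L^2$. Together with Lemma~\ref{l:speed} this gives
\begin{equation}\label{eq:Tm}
\lim_{m\to\infty}\frac{\sE T_m}{m}=\frac1v\le\sE\tau .
\end{equation}
This bound says nothing about scalability, since $\sE\tau\to\infty$ as $N\to\infty$ for $K$-bounded networks.

\paragraph*{Increments of the eigenfunction.}
For $k\in A$ and $l\in V$ put
\[
a_k(A)=h(A)-h(A\setminus\{k\}),\qquad b_l(A)=h(A\cup\{l\})-h(A).
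\]
The eigenvalue equation reads
\begin{equation}\label{eq:eigen}
\sum_{k\in A}\sum_l\beta_{kl}\,b_l(A)-\sum_{k\in A}\lambda_k\,a_k(A)=-\gamma\,h(A).
\end{equation}
Let $A^{+j}=\{q:\,d(k,q)\le j\text{ for some }k\in A\}$ and $A^+=A^{+1}$.

\begin{lemma}\label{l:h}
The function $h$ is nondecreasing and each $b_l$ is nonincreasing. Moreover,
\begin{gather}
h(A\cup S)-h(A)\le\min\Bigl(h(S),\ \sum_{l\in S}b_l(A)\Bigr),\label{eq:h1}\\
\sum_{k\in S}a_k(A)\le h(A)-h(A\setminus S)\le h(S)\qquad\text{if }S\subset A.\label{eq:h2}
\end{gather}
If the network is $K$-bounded, then $\gamma\le K$ and
\begin{equation}\label{eq:h3}
\sum_{l\in A^+}b_l(A)\le K^2h(A),\qquad h(A^+)\le2K^2h(A).
\end{equation}
\end{lemma}

\begin{proof}
We have $\sP(\xi^A_t\ne\varnothing)=\sP(A\cap F_t\ne\varnothing)$, where $F_t=\{k:\xi^{\{k\}}_t\ne\varnothing\}$. The statements up to~\eqref{eq:h2} are linear inequalities in $h$, and they hold for every function $A\mapsto\mathbf 1\{A\cap F\ne\varnothing\}$. Hence they hold for $h$.

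Equation~\eqref{eq:eigen} with $A=\{k\}$ gives $\gamma\le\lambda_k$. By~\eqref{eq:eigen} and~\eqref{eq:h2}, the double sum in~\eqref{eq:eigen} is at most $Kh(A)$. It is also at least $K^{-1}\sum_{l\in A^+}b_l(A)$. This proves the first part of~\eqref{eq:h3}, and the second follows from~\eqref{eq:h1}.
\end{proof}

\section{Case of bounded networks}\label{s:bounded}

\begin{theorem}\label{t:main}
Every strongly connected $K$-bounded network has the following properties.
\begin{enumerate}
\item For every $\theta\in(0,1)$, \quad $\displaystyle v\ge\frac{(1-\theta)\,\gamma}{\log\bigl(8K^7/(\theta\gamma)\bigr)}$.
\item $v\le10^9K^{18}\,\gamma$.
\end{enumerate}
\end{theorem}

\begin{cor}
For fixed $K$, a family of strongly connected $K$-bounded networks is scalable if and only if the decay rates of its contact processes are bounded away from zero.
\end{cor}

We prove item~1 here. Item~2 needs a different function and is left to Section~\ref{s:lyap}.

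\paragraph{Proof of Theorem~\ref{t:main} (item 1).}
We enlarge the level sets so that they contain in advance whatever a cascade could add. Put $B_{-1}=\varnothing$ and
\[
B_m=A_m\cup B_{m-1}^+=\{q:\ x_k+d(k,q)\le m\text{ for some }k\},
\]
\[
\Psi=\sum_{m\ge0}z^m\,h(B_m),\qquad z=\frac{\theta\gamma}{8K^7}.
\]
Let us estimate $Lh(B_m)$.

A tick never enlarges any of these sets. If $k\in B_m\setminus B^+_{m-1}$, then $x_k=m$ and a tick of $k$ removes $k$ from $B_m$. By~\eqref{eq:h2} and~\eqref{eq:h3}, the contribution of ticks is therefore at most
\[
-\sum_{k\in B_m}\lambda_ka_k(B_m)+Kh(B^+_{m-1})\le-\sum_{k\in B_m}\lambda_ka_k(B_m)+2K^3h(B_{m-1}).
\]

By~\eqref{eq:R} and the triangle inequality, a message from $k$ to $l$ can add $q$ to $B_m$ only if $x_k+d(l,q)\le m$. By~\eqref{eq:h1}, the contribution of messages is at most
\[
\sum_{j=0}^m\ \sum_{k\in B_{m-j}}\sum_l\beta_{kl}\sum_{q:\,d(l,q)=j}b_q(B_m).
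\]
The term $j=0$ is the double sum in~\eqref{eq:eigen} for $A=B_m$. For $j\ge1$ put $S=B_{m-j}^{+j}\subset B_m$. Every $q$ occurring in the $j$-th term lies in $S^+$. For a given $q$ there are at most $K^{2j}$ choices of $l$, and $\sum_k\beta_{kl}\le K$ for each of them. By Lemma~\ref{l:h} the $j$-th term is at most
\[
K^{2j+1}\sum_{q\in S^+}b_q(S)\le K^{2j+3}h(S)\le K^3(2K^4)^j\,h(B_{m-j}).
\]

Adding the two contributions and using~\eqref{eq:eigen}, we get
\[
Lh(B_m)\le-\gamma h(B_m)+2K^3\sum_{j=1}^m(2K^4)^j\,h(B_{m-j}).
\]
Since $2K^4z\le1/2$, summation over $m$ gives $L\Psi\le(-\gamma+8K^7z)\Psi=-(1-\theta)\gamma\Psi$. The function $\Psi$ is bounded, and $\Psi\ge z^M\min_kh(\{k\})$. By Jensen's inequality,
\[
z^{\sE M(t)}\le\sE z^{M(t)}\le \mathrm{const}\cdot e^{-(1-\theta)\gamma t},
\]
with a constant independent of $t$. It remains to take logarithms and apply Lemma~\ref{l:speed}. \qed

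\section{Explicit construction of the second Lyapunov function}\label{s:lyap}

Here we prove item~2 of Theorem~\ref{t:main}; the network is $K$-bounded throughout. We look for a function $\Phi$ which decreases linearly in $M$ and has drift at least $-2\gamma$.

The logarithm of a weighted sum of the $h(A_m)$ has the right drift to first order, but the concavity of the logarithm creates errors which need not be small with $\gamma$. We use the squares $h(A_m)^2$ with slowly decreasing weights. Convexity of the square then removes the error for every jump which affects few levels. A message from a processor $k$ lying far behind can affect many levels. In that case $k$ cannot leave the higher level sets by a single tick, and this gain pays for the error. The next lemma compares the two.

\subsection{A local inequality for the eigenfunction}

\begin{lemma}\label{l:local}
Let $C_1=10^3K^5$. If $k\in A$ and $k\to l$, then
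\[
\left(\frac{b_l(A)}{h(A)}\right)^{3/2}\le C_1\,\frac{a_k(A)}{h(A)} .
\]
\end{lemma}

\begin{proof}
Put $t_0=(300K^3)^{-1}$, and call the ticks and messages in $[0,t_0]$ \emph{events}. An event or a flow \emph{touches} the processors named in it. Let $U$ be the smallest set which contains $k$ and $l$ and is joined to its complement by no message in $[0,t_0]$, in either direction. Let $\Omega$ be the word which lists the events touching $U$ in chronological order, without their times. Let $n$ be its length.

\emph{Length of the word.} Explore $U$ one processor at a time, starting with $k$ and $l$. At each step reveal the flows which touch the current processor and have not been revealed before. Their total intensity is at most $3K$, and each event discovers at most one new processor. If the first $j+1$ steps reveal fewer than $j$ events, then at most $j+1$ processors have been discovered, so the exploration is complete and $n<j$. Hence, for $j\ge1$, $\sP(n\ge j)$ is at most the probability that a Poisson variable with mean $3Kt_0(j+1)$ is at least $j$. Thus
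\begin{equation}\label{eq:tail}
\sP(n\ge j)\le\frac{(6Kt_0j)^j}{j!}\le(6eKt_0)^j\le(16K^2)^{-j}.
\end{equation}

\emph{Insertion of a message.} A possible value $\omega$ of $\Omega$ determines $U$, which consists of $k$, $l$ and the processors named in $\omega$. The equality $\Omega=\omega$ means exactly that the flows touching this set produce the word $\omega$. If $\Lambda$ is their total intensity, then
\[
\sP(\Omega=\omega)=e^{-\Lambda t_0}\,\frac{t_0^{|\omega|}}{|\omega|!}\times(\text{product of the intensities of the letters of }\omega).
\]
Given $\Omega=\omega$, the other flows keep their law. Let $\omega'$ be $\omega$ with a message from $k$ to $l$ put in front. It is a possible word with the same $U$, the map $\omega\mapsto\omega'$ is injective, and
\[
\sP(\Omega=\omega')=\frac{\beta_{kl}\,t_0}{|\omega|+1}\,\sP(\Omega=\omega).
\]

Put $g_\omega(S)=e^{\gamma t_0}\,\sE\bigl(h(\xi^S_{t_0})\mid\Omega=\omega\bigr)$. This function is nondecreasing in $S$, and $h(S)=\sE g_\Omega(S)$. The contact process evolves separately in $U$ and in its complement, and its final state in $U$ depends on the order of the events but not on their times. Therefore
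\[
g_{\omega'}(A)=g_\omega(A\cup\{l\}),\qquad g_{\omega'}(A\setminus\{k\})=g_\omega(A\setminus\{k\})\le g_\omega(A).
\]
Put $\Delta=g_\Omega(A\cup\{l\})-g_\Omega(A)\ge0$, so that $b_l(A)=\sE\Delta$. In the sum
\[
a_k(A)=\sE\bigl(g_\Omega(A)-g_\Omega(A\setminus\{k\})\bigr)
\]
all terms are nonnegative. Keeping only the words of the form $\omega'$, we obtain
\begin{equation}\label{eq:insert}
a_k(A)\ge\frac{t_0}{K}\,\sE\frac{\Delta}{n+1}.
\end{equation}

\emph{Conclusion.} We have $\xi^{\{l\}}_{t_0}\subset A^{+(n+1)}$ and $e^{\gamma t_0}\le2$. So $\Delta\le2(2K^2)^{n+1}h(A)$ by~\eqref{eq:h1} and~\eqref{eq:h3}. Since $(n+1)^2\le4^n$, it follows from~\eqref{eq:tail} that $\sE\bigl((n+1)^2\Delta\bigr)\le8K^2h(A)$. By H\"older's inequality and~\eqref{eq:insert},
\[
b_l(A)^3\le\Bigl(\sE\frac{\Delta}{n+1}\Bigr)^2\,\sE\bigl((n+1)^2\Delta\bigr)\le 8\cdot300^2K^{10}\,a_k(A)^2\,h(A).
\]
This proves the lemma, because $8\cdot300^2<10^6$.
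\end{proof}

\subsection{Definition of the function $\Phi$}

Fix the constants
\[
\kappa=\frac1{9K^2},\qquad u_*=\frac1{(2K^2C_1)^{2}},\qquad\delta=\frac{u_*\kappa}{4K^2}=\frac{1}{144\cdot10^6K^{18}} .
\]
Write $h_m=h(A_m)$, so that $h_m=0$ for $m<M$, and define
\[
\Phi=\log\sum_{m\ge M}(1-\delta)^m\,h_m^2,\qquad w_m=e^{-\Phi}(1-\delta)^m\,h_m^2 .
\]
All sums over levels below are restricted to $m\ge M$. The weights $w_m$ add up to $1$. Since $h_m$ is nondecreasing in $m$,
\begin{equation}\label{eq:w}
w_m\le\delta,\qquad\sum_mw_m\Bigl(1-\frac{h_{m-1}}{h_m}\Bigr)\le\sum_mw_m\Bigl(1-\frac{h^2_{m-1}}{h^2_m}\Bigr)=\delta .
\end{equation}
For $m\ge x_k$ we put $\alpha_{k,m}=a_k(A_m)/h_m\in[0,1]$.

\subsection{Proof of the drift condition}

\begin{lemma}\label{l:ticks}
A tick of $k$ changes $\Phi$ by at least $-2w_m\alpha_{k,m}$, where $m=x_k$. The total contribution of ticks to $L\Phi$ is at least $-2K\delta$.
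\end{lemma}

\begin{proof}
The tick removes $k$ from $A_m$ and changes no other level set. With $\alpha=\alpha_{k,m}$, the increment of $\Phi$ is $\log(1-s)$, where $s=w_m(2\alpha-\alpha^2)\le\delta\le1/4$. We have $\log(1-s)\ge-s-s^2$ and $s^2\le4w_m^2\alpha^2\le w_m\alpha^2$. This gives the first statement. By~\eqref{eq:h2}, $\sum_{k:\,x_k=m}\alpha_{k,m}\le1-h_{m-1}/h_m$. So the second statement follows from~\eqref{eq:w}.
\end{proof}

Now consider a message from $k$ to $l$. For $m\ge x_k$ put $u_m=b_l(A_m)/h_m$; then $u_m\le K^2$ by~\eqref{eq:h3}. By~\eqref{eq:R}, no level set shrinks, and those with $m\ge x_k$ contain $l$ afterwards. So the increment $D_{kl}$ of $\Phi$ satisfies
\begin{equation}\label{eq:D}
D_{kl}\ge\log\Bigl(1+\sum_{m\ge x_k}w_m(2u_m+u_m^2)\Bigr)\ge0 .
\end{equation}
Split the levels $m\ge x_k$ into
\[
I=\{m>x_k:\,u_m\le u_*\},\qquad J=\{x_k\}\cup\{m>x_k:\,u_m>u_*\}.
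\]
We call the arc $k\to l$ \emph{heavy} in the current state if $\sum_{m\in J}w_m>\kappa$.

\begin{lemma}\label{l:heavy}
If some arc is heavy, then $L\Phi\ge0$.
\end{lemma}

\begin{proof}
For this arc the levels with $u_m>u_*$ have total weight at least $\kappa-\delta\ge\kappa/2$. Hence
\[
\beta_{kl}D_{kl}\ge K^{-1}\log(1+u_*\kappa)\ge \frac{u_*\kappa}{2K}=2K\delta .
\]
The other messages make nonnegative contributions, and Lemma~\ref{l:ticks} bounds the ticks.
\end{proof}

\begin{lemma}\label{l:light}
If no arc is heavy, then $L\Phi\ge-2\gamma$.
\end{lemma}

\begin{proof}
Fix an arc $k\to l$ and put $p=\sum_Jw_mu_m$, $r=\sum_Iw_mu_m$. Then $p\le K^2\kappa=1/9$. By the Cauchy--Schwarz inequality, $\sum_Jw_mu_m^2\ge p^2/\kappa\ge9p^2$. The number $s=2p+2r+9p^2$ is at most $3p+2r$, so $s^2/2\le9p^2+4r^2$. From~\eqref{eq:D} we get
\[
D_{kl}\ge\log(1+s)\ge s-s^2/2\ge2(p+r)-4r^2 .
\]
By the Cauchy--Schwarz inequality and Lemma~\ref{l:local},
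\[
r^2\le\sum_{m\in I}w_mu_m^2\le u_*^{1/2}C_1\sum_{m>x_k}w_m\alpha_{k,m}=\frac1{2K^2}\sum_{m>x_k}w_m\alpha_{k,m}.
\]
Since $\sum_l\beta_{kl}\le K\le K^2\lambda_k$, it follows that
\[
\sum_l\beta_{kl}D_{kl}\ge2\sum_{m\ge x_k}w_m\sum_l\beta_{kl}\frac{b_l(A_m)}{h_m}-2\lambda_k\sum_{m>x_k}w_m\alpha_{k,m}.
\]
By Lemma~\ref{l:ticks}, including the ticks of $k$ adds at worst the missing term $m=x_k$ to the last sum. Summing over $k$ and using~\eqref{eq:eigen}, we obtain
\[
L\Phi\ge2\sum_m\frac{w_m}{h_m}\Bigl(\sum_{k\in A_m}\sum_l\beta_{kl}b_l(A_m)-\sum_{k\in A_m}\lambda_ka_k(A_m)\Bigr)=-2\gamma .\qedhere
\]
\end{proof}

Thus $L\Phi\ge-2\gamma$ in every state. For a given network the difference $\Phi-M\log(1-\delta)$ is bounded, and $M$ jumps by at most $1$. So $\Phi$ has bounded jumps, and Dynkin's formula gives $\sE\Phi(t)\ge\Phi(0)-2\gamma t$. Therefore $\delta\,\sE M(t)\le2\gamma t+\mathrm{const}$. By Lemma~\ref{l:speed}, $v\le2\gamma/\delta\le10^9K^{18}\gamma$. This completes the proof of Theorem~\ref{t:main}.

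\section{Case of transitive networks}\label{s:trans}

In this section $\lambda_k=1$ and every arc has the same intensity $\beta>0$. An undirected edge counts as two arcs. Let $G_n$ be finite, strongly connected, vertex-transitive graphs which \emph{converge locally} to an infinite, connected, locally finite, vertex-transitive graph $G$. This means that balls of any fixed radius in $G_n$ and $G$ are isomorphic for large $n$. The main example is $G_n=(\mathbf Z/n\mathbf Z)^d$, $G=\mathbf Z^d$. We write $v_n$ and $\gamma_n$ for the speed and the decay rate on $G_n$, and put
\[
v_-(\beta)=\liminf_nv_n,\qquad v_+(\beta)=\limsup_nv_n .
\]

Let $\xi_t$ be the contact process on $G$ started from one vertex, and put $p(t)=\sP(\xi_t\ne\varnothing)$ and $\chi(t)=\sE|\xi_t|$. The critical point is $\beta_c=\sup\{\beta:\,p(t)\to0\}$. The Markov property gives $p(s+t)\ge p(s)p(t)$ and $\chi(s+t)\le\chi(s)\chi(t)$. Hence we may define
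\[
\gi=\lim_{t\to\infty}\frac{-\log p(t)}t=\inf_{t>0}\frac{-\log p(t)}t,\qquad
\gi'=\lim_{t\to\infty}\frac{-\log \chi(t)}t=\sup_{t>0}\frac{-\log \chi(t)}t .
\]
The number $\gi=\gi(\beta)$ is the inverse correlation time.

\subsection{The threshold}

\begin{theorem}\label{t:trans}
Let $G_n$ and $G$ be as above and undirected.
\begin{enumerate}
\item If $\beta<\beta_c$, then $v_-(\beta)>0$.
\item If $\beta\ge\beta_c$, then $v_+(\beta)=0$.
\item As $\beta\uparrow\beta_c$, we have $\gi(\beta)\to0$ and $\log v_\pm(\beta)/\log\gi(\beta)\to1$.
\end{enumerate}
\end{theorem}

In particular, the speed has a critical exponent if and only if the correlation time has one, and the two are then equal. The next lemma holds for directed graphs as well.

\begin{lemma}\label{l:loc}
Both $\gi$ and $\gi'$ are continuous and nonincreasing in $\beta$. We always have $\limsup_n\gamma_n\le\gi$. If $\gi'>0$, then $\gamma_n\to\gi=\gi'$.
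\end{lemma}

\begin{proof}
Monotonicity is clear from the definition by paths. Additional ticks of intensity $\eta$ miss a given path of duration $t$ with probability $e^{-\eta t}$. So they multiply $p(t)$ and $\chi(t)$ by factors between $e^{-\eta t}$ and $1$. Both exponents are therefore continuous in the intensity of ticks and, by a change of time, in $\beta$.

On the finite graph $G_n$ both exponents equal $\gamma_n$. With the obvious notation this gives $p_n(t)\le e^{-\gamma_nt}\le\chi_n(t)$. For fixed $t$ we have $p_n(t)\to p(t)$ and $\chi_n(t)\to\chi(t)$, because the number of vertices reached by paths is dominated by a Yule process. Hence
\[
\gi'\le\liminf_n\gamma_n\le\limsup_n\gamma_n\le\gi .
\]

Suppose that $\gi'>0$ and fix $t$ with $\chi(t)<1$. A contact process started from a set can be coupled inside the union of independent processes started from its points, since in the union infections are no slower and recoveries no faster. So $|\xi_{jt}|$ is dominated by the $j$-th generation of a Galton--Watson process with offspring law $|\xi_t|$. The second moment of this generation is $O(\chi(t)^j)$. By the Cauchy--Schwarz inequality, $p(jt)\ge\mathrm{const}\cdot\chi(jt)^2/\chi(t)^j$. Letting $j\to\infty$ gives $\gi\le2\gi'+t^{-1}\log\chi(t)$, and letting $t\to\infty$ gives $\gi\le\gi'$.
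\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:trans}]
For large $n$ the networks are $K$-bounded, with one $K$ for all $\beta$ in a compact subset of $(0,\infty)$. For $\beta>\beta_c$ we have $\gi=0$, and by continuity the same holds at $\beta_c$. So item~2 follows from Lemma~\ref{l:loc} and Theorem~\ref{t:main}. For $\beta<\beta_c$ we have $\gi'>0$ by Theorem~\ref{t:AJ} of the Appendix. Then $\gamma_n\to\gi>0$, and Theorem~\ref{t:main} with $\theta=1/2$ yields
\[
\frac{\gi}{2\log(16K^7/\gi)}\le v_-\le v_+\le10^9K^{18}\gi .
\]
Items~1 and~3 follow.
\end{proof}

\subsection{Optimality of the two bounds}

\begin{theorem}\label{t:sharp}
For some $K$ there are two sequences of strongly connected $K$-bounded networks with $\gamma\to0$ such that
\begin{enumerate}
\item $v\ge\gamma/4$ along the first sequence;
\item $v\sim\gamma/\log(1/\gamma)$ along the second.
\end{enumerate}
\end{theorem}

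We need one more observation. On a transitive graph let $Z(t)$ be the least cost of a path on $[0,t]$ from a given vertex. It is nondecreasing in $t$ and at most the number of ticks of this vertex. In a finite network, apply~\eqref{eq:path} at times $0,t,2t,\dots$ to a processor with the least local time. This gives
\begin{equation}\label{eq:restart}
v\le\sE Z(t)/t\qquad\text{for every }t>0 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{t:sharp} (item 1)]
Take the expanders of Theorem~\ref{t:LPS} with $\beta=2/\iota$. While $|\xi_t|\le N/2$, the size of the contact process increases at least twice as fast as it decreases. So from one vertex it exceeds $N/2$ with probability at least $1/2$.

Averaging $\sP(A\cap F_t\ne\varnothing)$ over the images of $A$ under automorphisms shows that $h(A)\ge h(V)|A|/N$. Since $h(\xi_t)$ is a bounded supermartingale, we get $h(\{k\})\ge h(V)/4$ for every $k$. Now $\sE h(\xi^V_t)=e^{-\gamma t}h(V)$ gives $\sP(\tau>t)\le4e^{-\gamma t}$ and $\sE\tau\le4/\gamma$. By~\eqref{eq:Tm}, $v\ge\gamma/4$. Finally, every processor must tick by time $\tau$, so $\sE\tau\ge\log N$ and $\gamma\to0$.
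\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:sharp} (item 2)]
Let $G$ be the directed Cayley graph of the free group on three generators. This group is residually finite, so $G$ is a local limit of directed Cayley graphs $G_n$ of its finite quotients. The vertices reachable from a vertex of $G$ form a rooted ternary tree.

Comparison with a branching process gives $\gi'\ge1-3\beta$. For $\beta>1/2$ the process survives with positive probability, because a vertex infects on average $3\beta/(1+\beta)>1$ children before its first recovery. Hence $\beta_0=\sup\{\beta:\gi'>0\}$ lies in $[1/3,1/2]$. We take $\beta\in[1/4,\beta_0)$, so that the networks are $4$-bounded. By Lemma~\ref{l:loc}, $\gamma_n\to\gi=\gi'$, and $\gi\downarrow0$ as $\beta\uparrow\beta_0$. Assume that $Q=1/(31\gi)>1$.

\emph{Many vertices are infected.} Let $\ell_j$ be the total time for which a given vertex at depth $j$ is infected. Condition on the history of its parent, and let $\phi(t)$ be the indicator that the parent is infected. The conditional probability $f(t)$ that the vertex is infected satisfies $f'=\beta\phi(1-f)-f\ge\beta\phi-(1+\beta)f$. Also, $\ell_j$ is conditionally dominated by a sum of standard exponential variables whose number is Poisson with mean $\beta\ell_{j-1}$. Hence
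\[
\sE\ell_{j}\ge\frac{\beta}{1+\beta}\,\sE\ell_{j-1},\qquad\sE\ell_{j}^2\le\beta^2\,\sE\ell_{j-1}^2+2\beta\,\sE\ell_{j-1} .
\]
The ratios $\rho_j=\sE\ell_j^2/\sE\ell_j$ thus satisfy $\rho_0=2$ and $\rho_{j}\le\frac34\rho_{j-1}+3$. So $\rho_j\le12$, and $\sP(\ell_j>0)\ge\sE\ell_j/12$ by the Cauchy--Schwarz inequality. The number $R$ of vertices ever infected is almost surely finite, and
\[
\sE R\ge\frac1{12}\int_0^\infty\chi(t)\,dt\ge\frac1{12\gi}.
\]

\emph{A branching process of cheap paths.} Exactly $2R+1$ vertices are never infected but have a parent which is. Call such a vertex a \emph{seed} if, after the last recovery of its parent, it gets a message from the parent before the parent's next tick. Given the flows above the parent, this last recovery is a stopping time. So the conditional probability of being a seed is $\beta/(1+\beta)\ge1/5$, and the mean number of seeds is at least $1/(30\gi)>Q$.

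Each seed is reached by a path of cost $1$. The subtrees of the seeds are disjoint, and their flows have not been examined. Repeating the construction from each seed, at the time it is reached, we obtain a Galton--Watson process. With positive probability its $j$-th generation has at least $Q^j$ members for all large $j$. Each member is reached at cost $j$. Independently of the others, it starts a zero-cost path of duration $aj$ with probability $p(aj)$. If $0<a<\gi^{-1}\log Q$, then $Q^jp(aj)\to\infty$, and so
\begin{equation}\label{eq:cheap}
\liminf_j\sP\bigl(Z(aj)\le j\bigr)>0 .
\end{equation}

\emph{Conclusion.} Let $\mu=\inf_t\sE Z(t)/t$ on $G$. By concatenating optimal paths, $Z(jt)$ is at most a sum of $j$ independent copies of $Z(t)$. Hence $\sE(Z(t)/t-\mu)^+\to0$. Since $\sE Z(t)/t\ge\mu$, it follows that $Z(t)/t\to\mu$ in $L^1$. So~\eqref{eq:cheap} gives $\mu\le\gi/\log Q$. By~\eqref{eq:restart} and local convergence, $v_+\le\mu$.

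Item~1 of Theorem~\ref{t:main}, with $\theta$ arbitrarily small, gives the matching lower bound. Thus $v_\pm\sim\gi/\log(1/\gi)$ as $\beta\uparrow\beta_0$. It remains to choose a diagonal sequence of pairs $(\beta,n)$.
\end{proof}

\section{Case of the complete graph}\label{s:complete}

Let $\lambda_k=1$ and $\beta_{kl}=\beta/(N-1)$ for $k\ne l$, where $\beta>0$. Denote the speed by $v_N$. These networks are not $K$-bounded with a fixed $K$.

\begin{theorem}\label{t:complete}
Put $\eps=1-\beta$.
\begin{enumerate}
\item If $\beta<1$, then $v_N\bigl(3+2\log(1/v_N)\bigr)\ge\eps$ for every $N\ge2$. In particular $\inf_Nv_N>0$.
\item If $\beta<1$, then $\limsup_Nv_N\le\eps/\log(1/\eps)$. If $\beta\ge1$, then $v_N\to0$.
\end{enumerate}
\end{theorem}

Here a single rollback could in principle cancel messages to all other processors. But a processor sends only about $\beta/v_N$ messages per level, and this number enters the estimate through its logarithm. The result is an inequality in which the speed bounds itself.

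\begin{proof}[Proof of item 1]
Take an independent copy of all the flows for each level $m$, and let processor $k$ tick and send according to the $m$-th copy while $x_k=m$. This does not change the law of the process. Let $\cF_m$ be generated by the copies $0,\dots,m$ on the whole time axis, and let $\cF_{-1}$ be trivial.

A call of $\Roll$ with stamp greater than $m$ changes neither the numbers $\min(x_k,m+1)$ nor the records with stamps at most $m$. These data therefore evolve on their own, driven by the copies $0,\dots,m$. Fix $m$ and write $\sE'=\sE(\,\cdot\mid\cF_{m-1})$. Under this conditioning the $m$-th copy is still Poisson. So a processor at level $m$ still ticks at rate $1$ and sends to each other processor at rate $\beta/(N-1)$.

Fix $s\in(0,\eps)$ and give an event at time $t$ the weight $e^{st}$. Let $W_m$ be the total weight of all ticks from level $m$ to $m+1$, and put $W_{-1}=N$. Let $Y_m$ be the total weight of all cancellations of records with stamp $m$. Let $n_m(t)$ be the number of processors at level $m$, and put
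\[
\sigma_m=\frac1N\,\sE'\int_0^\infty n_m(t)\,dt .
\]
Then $e^{sT_m}\le W_m<\infty$ almost surely, and $\sum_{j\le m}\sE\sigma_j\le\sE T_m$.

\emph{Balance at level $m$.} Every tick from level $m$ ends a stay at this level. Its weight equals the weight of the beginning of the stay plus the integral of $se^{st}$ over the stay. A stay begins with a tick from level $m-1$ (at time $0$ if $m=0$), with a message stamped $m$, or with the cancellation of such a message. Each of these events begins at most one stay.

Put $H_T=\sE'\int_0^Te^{st}n_m(t)\,dt<\infty$. Up to time $T$, the ticks from level $m$ have conditional mean weight $H_T$, and the messages stamped $m$ have conditional mean weight $\beta H_T$. Hence $H_T\le W_{m-1}+\beta H_T+\sE'Y_m+sH_T$. Letting $T\to\infty$, we get
\begin{equation}\label{eq:balance}
(\eps-s)\,\sE'W_m\le W_{m-1}+\sE'Y_m .
\end{equation}

\emph{Cancellations.} Consider the bounded maximal time intervals $[a,b)$ on which $x_l\ge m$. They are $\cF_{m-1}$-measurable. Processor $l$ cancels records with stamp $m$ only at their right ends, and the records cancelled at $b$ were created during $[a,b)$. Each such $b$ is followed by its own tick of $l$ from level $m-1$. So the sum of $e^{sb}$ over all these intervals and all $l$ is at most $W_{m-1}$.

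The conditional mean number of messages stamped $m$ which $l$ sends during $[a,b)$ is $\beta$ times the conditional mean number of its ticks from level $m$ in this interval. Let $R_l$ be the number of messages stamped $m$ ever sent to $l$. Each of them can put $l$ at level $m$ at most twice, once when it is sent and once when it is cancelled. So the number of these ticks is at most $1+2R_l$. Also
\[
\sE'R_l\le\frac{\beta}{N-1}\,\sE'\int_0^\infty n_m(t)\,dt\le2\sigma_m .
\]
Therefore $\sE'Y_m\le(1+4\sigma_m)W_{m-1}$, and~\eqref{eq:balance} gives
\[
\sE'W_m\le\frac{2+4\sigma_m}{\eps-s}\,W_{m-1}.
\]

\emph{Iteration.} Apply Jensen's inequality first conditionally at each level and then to the average over levels. We obtain
\[
s\,\sE T_m\le\sE\log W_m\le\log N+\sum_{j=0}^m\sE\log\frac{2+4\sigma_j}{\eps-s}
\le\log N+(m+1)\log\frac{2+4\,\sE T_m/(m+1)}{\eps-s}.
\]
Dividing by $m$ and using~\eqref{eq:Tm}, we find
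\[
\frac{s}{v_N}\le\log\frac{2+4/v_N}{\eps-s}.
\]
Recall that $v_N\le1$. If $v_N\ge\eps$, there is nothing to prove. Otherwise the choice $s=\eps-v_N$ gives $\eps/v_N\le1+\log(6/v_N^2)\le3+2\log(1/v_N)$.
\end{proof}

\begin{proof}[Proof of item 2]
Fix $t$ and let $N\to\infty$. The set of processors reached by paths from a given one grows on $[0,t]$ like a Yule process of rate $\beta$. With probability tending to $1$, no message sent from this set falls back into it. So $\sE Z(t)\to\sE Z^*(t)$, where $Z^*(t)$ is the leftmost position in the branching random walk whose particles step by $+1$ at rate $1$ and split in two at rate $\beta$. By~\eqref{eq:restart}, $\limsup_Nv_N\le\sE Z^*(t)/t$.

The positions $X_i$ of this walk at time $1$ satisfy $\sE\sum_ie^{-\theta X_i}=\exp(\beta+e^{-\theta}-1)$, and $Z^*(t)$ is dominated by a Poisson variable with mean $t$. Theorem~\ref{t:HKB} now gives
\[
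\limsup_Nv_N\le\sup_{\theta>0}\frac{\eps-e^{-\theta}}{\theta}.
\]
The supremum is $0$ if $\eps\le0$. If $\eps>0$, the numerator is positive only for $\theta>\log(1/\eps)$, so the supremum is at most $\eps/\log(1/\eps)$.
\end{proof}

\section{Conclusions, conjectures and perspectives}\label{s:concl}

\subsection{The price of cascades}

The drift estimates for $\Psi$ and $\Phi$ used nothing about cancellation except~\eqref{eq:R}. In particular Theorem~\ref{t:main} also holds for the speed $v_0$ of the model in which no message is ever cancelled. Combining its upper bound for $v_0$ with its lower bound for $v$, we get the following statement.

\begin{cor}
For every $K$ there are $c,C>0$ such that $v\ge c\,v_0/\log(C/v_0)$ in every strongly connected $K$-bounded network. Thus, for fixed $K$, cascades cannot make a scalable family of such networks unscalable.
\end{cor}

\subsection{Open questions}

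On the complete graph, as $\eps\downarrow0$, Theorem~\ref{t:complete} places the limit points of $v_N$ between $\frac12-o(1)$ and $1$ times $\eps/\log(1/\eps)$. Only the lower bound takes cancellations into account, and we expect it to be the true value.

\begin{conj}
On the complete graph $\lim_Nv_N$ exists and is asymptotic to $\eps/\bigl(2\log(1/\eps)\bigr)$ as $\eps\downarrow0$.
\end{conj}

We have not proved that $v_-=v_+$ in Theorem~\ref{t:trans} for $\beta<\beta_c$, nor decided in which dimensions the logarithm is present on tori. Networks of unbounded degree other than the complete graph, such as hypercubes, are not covered. Finally, our lower bounds rely on stamps increasing along a cascade. If a rollback to $m$ also cancels the messages stamped $m$, the lowest level is no longer a contact process, and we expect a different threshold.

\appendix
\section{Appendix}

The following results are used only in Sections~\ref{s:trans} and~\ref{s:complete}.

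\subsection{Subcritical contact process}

Let $G$ be an infinite, connected, locally finite, vertex-transitive undirected graph. Consider the contact process with recovery rate $1$ and infection rate $\beta$ along each arc, started from one vertex. It is standard that $0<\beta_c<\infty$, see~\cite{Lig}.

\begin{theorem}[{\cite[Theorem 1.2 and Proposition 1.1]{AJ}; \cite{BG} for $\mathbf Z^d$}]\label{t:AJ}
If $\beta<\beta_c$, there are $c,C>0$ such that $\sE|\xi_t|\le Ce^{-ct}$ for all $t\ge0$.
\end{theorem}

\subsection{Branching random walks and expanders}

\begin{theorem}[Hammersley, Kingman, Biggins; see~\cite{Big}]\label{t:HKB}
Consider a supercritical branching random walk started at $0$ in which every particle has at least one child. Suppose that the first generation has finite mean size and positions $X_i\ge0$. Then the leftmost position in generation $j$, divided by $j$, converges almost surely to $\sup_{\theta>0}\bigl(-\theta^{-1}\log\sE\sum_ie^{-\theta X_i}\bigr)$.
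\end{theorem}

\begin{theorem}[\cite{LPS}]\label{t:LPS}
There exist $\iota>0$ and connected undirected Cayley graphs of a fixed degree, with $N\to\infty$ vertices, in which at least $\iota|A|$ edges leave every set $A$ with $|A|\le N/2$.
\end{theorem}

\end{document}
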